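# On the Robust Security Index: Output Regulation of Compact Families of Linear Plants under Sparse Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output regulation is studied for a discrete-time linear plant known only to lie in a compact family, when an unknown fixed set of at most $q$ sensors is corrupted arbitrarily. References and loads are constants and sinusoids with a known amplitude bound and possibly unknown frequencies, and each plant has a prescribed steady state. A robust security index of the family is introduced. One deterministic controller reaches the steady state under all such attacks and all vanishing noises if and only if every plant is stabilizable and the index exceeds $2q$. Exponential convergence with a linear noise gain is characterized by one further Lipschitz condition. For square nonresonant tracking problems with known sensor maps and unstructured uncertainty, the index condition reduces to redundant detectability together with static redundancy of the regulated variable. The controller solves global fitting problems, and no computational efficiency is claimed.

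*Notation:* Let $[p]=\{1,\dots,p\}$, and let $|\cdot|$ be the Euclidean or induced norm. For a sequence $f$, put $(\sigma f)(k)=f(k+1)$ and $\|f\|_H=\max_{0\le k<H}|f(k)|$. For $\Lambda\subset[p]$, the subscript in $y_\Lambda$ or $C_\Lambda$ replaces the rows outside $\Lambda$ by zero.

A fixed, possibly empty, set of output channels is *trusted*, such as a channel carrying the reference. The collection $\mathcal L_j$ consists of the sets obtained from $[p]$ by deleting at most $j$ untrusted channels. For a vector or signal $y$, $\|y\|_0$ counts the channels that are not identically zero, and equals $\infty$ if one of them is trusted.

Constants $c$ depend only on the plant family and on $q$. Constants $c_H$ may also depend on the horizon $H$. Both may change from line to line.

## I. Introduction

The tolerance of a *known* linear plant to sparse sensor attacks is well understood [1]–[5]. Lee, Shim, and Eun [1] organized this theory around one number, the dynamic security index $\min\|Cv\|_0$ over the eigenvectors $v$ of $A$. The state can be recovered under $q$ attacks exactly when this number exceeds $2q$. They illustrated their estimator inside an integral control loop.

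That illustration raises a basic question. Integral action is used because the model is inexact, whereas the redundancy counted by the index is supplied by the model. How many attacks can a regulator withstand when the model is uncertain?

We answer this question for plants

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bu(k)+Ew(k)+d(k),\qquad w(k+1)=Sw(k),\\
\bar y(k)&=Cx(k)+Fw(k)+\eta(k)+a(k).
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $\bar y\in\mathbb R^p$. The signal $w\in\mathbb R^s$ generates references and loads, $d$ and $\eta$ are noises, and $a$ is the attack. The prescribed steady state is $x=\Pi w$, $u=\Gamma w$, where

$$\Pi S=A\Pi+B\Gamma+E.\tag{2}$$

Typically $(\Pi,\Gamma)$ solves the regulator equations [10] for a tracking error, which need not be measured. The following assumptions hold throughout.

**Assumption 1.** The tuple $P=(A,B,C,E,F,S,\Pi,\Gamma)$ lies in a known compact set $\mathcal F$. Every $S$ is orthogonal, and $|w(0)|\le1$. ◇

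**Assumption 2.** The attack signal satisfies $\|a\|_0\le q$ and is otherwise arbitrary. ◇

The family need not be small, convex, or connected. Call $\mu=(P,w(0))$ a *scenario*. Scenarios form a compact set that is invariant under time shifts in both directions. The target signals of $\mu$ are $u_\mu=\Gamma w$ and $y_\mu=\Xi w$, where $\Xi=C\Pi+F$. With $\xi=x-\Pi w$, system (1) becomes

$$\sigma\xi=A\xi+B(u-u_\mu)+d,\qquad \bar y=C\xi+y_\mu+\eta+a.\tag{3}$$

The deviation from the target is $D(k)=|\xi(k)|+|u(k)-u_\mu(k)|$.

**Definition 1.** A deterministic causal map $\bar y\mapsto u$ is a *$q$-resilient regulator* if $D(k)\to0$ for every scenario, initial state, and attack whenever $d(k),\eta(k)\to0$. It has *linear gain* if there are $\kappa>0$ and $\beta\in(0,1)$ such that, in all cases and for all noises,

$$D(k)\le\kappa\beta^k\big(|x(0)|+|w(0)|\big)+\kappa\sum_{j=0}^k\beta^{k-j}\big(|d(j)|+|\eta(j)|\big).\tag{4}$$

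The first part of the paper analyzes vulnerability. The *robust security index* $\alpha(\mathcal F)$ is the least number of sensors needed to make a plant that misses its target look like a plant of the family that is exactly on target. It has an eigenvector formula, and no $q$-resilient regulator exists unless $\alpha(\mathcal F)>2q$.

The second part shows that, apart from stabilizability, this is the only obstruction (Theorem 1). It also determines when linear gain is possible (Theorem 2). Two consequences follow.

- For stabilization, compact uncertainty of any size costs no additional sensor redundancy (Corollary 1).
- For square nonresonant tracking with known sensor maps, arbitrarily small unstructured uncertainty forces the regulated variable to be a *static* function of the sensors left after any $2q$ are removed (Corollary 2).

The closest earlier results are the following. For a known plant, Nakahira and Mo [5] proved that bounded estimation error is achievable exactly when detectability survives the removal of any $2q$ sensors. Pajic et al. [6] treat modeling errors as bounded noise, which gives a bounded rather than vanishing error. Adaptive schemes such as [7] restrict the form of the attack signal. Without attacks, robust regulation and readability of the error are classical [8]–[10], and Shahab and Miller [11] obtained tracking with convolution bounds for compact families of single-input single-output plants. To our knowledge, no necessary and sufficient condition was available for regulation under both model uncertainty and sparse attacks.

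Three ideas are borrowed: splitting $2q$ sensors between two indistinguishable runs [2], [3], probing at an amplitude tied to the signal size [12], [13], and using detectability in place of parameter convergence [14].

Section II compares the steady states of two plants. Section III develops the index, Section IV constructs the regulator, and Section V revisits the example of [1].

## II. Steady-State Comparison of Two Plants

Call $\mathcal F$ *stabilizable* if every $(A,B)$ is stabilizable. Call it *$2q$-redundant detectable* if every $(A,C_\Lambda)$ with $\Lambda\in\mathcal L_{2q}$ is detectable. The latter property is assumed in this section.

### A. Uniform Gains and Recurrences

**Lemma 1.** There is $\varrho\in(0,1)$ such that every $P\in\mathcal F$ and $\Lambda\in\mathcal L_{2q}$ admit a gain $L$ with $|L|\le c$ and $|(A-LC_\Lambda)^k|\le c\varrho^k$. If $\mathcal F$ is stabilizable, gains $K$ can be chosen with the same bounds for $K$ and $A+BK$.

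*Proof.* A stabilizing gain and a strict quadratic Lyapunov inequality for one plant remain valid in a neighborhood of that plant. Finitely many neighborhoods cover $\mathcal F$. ∎

Fix these gains and a number $\lambda\in(\varrho,1)$. Writing $A=(A-LC_\Lambda)+LC_\Lambda$ shows that noise-free solutions of (3) satisfy

$$|\xi(k)|\le c\varrho^k|\xi(0)|+c\sum_{j<k}\varrho^{k-j}\big(|u(j)-u_\mu(j)|+|C_\Lambda\xi(j)|\big).\tag{5}$$

A sequence has *order $\ell$* if it is annihilated by a monic polynomial in $\sigma$ of degree $\ell$ with coefficients bounded by $c$. Running the recurrence gives

$$\|f\|_H\le c_H\|f\|_\ell.\tag{6}$$

A monic polynomial is *fading* if its degree is at most $2n$ and its roots lie in $|z|\le\varrho$. This includes the polynomial $1$. A sequence annihilated by a fading polynomial satisfies

$$|f(k)|\le c\lambda^k\|f\|_{2n},\qquad k\ge0.\tag{7}$$

A two-sided sequence annihilated by a monic polynomial of degree $2s$ with all roots on the unit circle satisfies

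$$|f(k)|\le c(1+|k|)^{2s}\|f\|_{2s},\qquad k\in\mathbb Z.\tag{8}$$

Both bounds follow by solving for one linear factor at a time. We also use the fact that a finite sum of constants and sinusoids tends to zero only if it is identically zero.

### B. Steady-State Residual

For two scenarios $\mu,\mu'$, put $\Delta u=u_{\mu'}-u_\mu$ and $\Delta y=y_{\mu'}-y_\mu$. Unprimed matrices belong to $\mu$. Consider

$$\sigma\xi=A\xi+B\Delta u+f,\qquad h=C\xi-\Delta y.\tag{9}$$

When $f=0$, this is the plant of $\mu$ driven by the target input of $\mu'$, and $h$ is the difference between its output and $y_{\mu'}$.

For $\Lambda\in\mathcal L_{2q}$ and $k\in\mathbb Z$, define

$$\zeta(k)=\sum_{j\ge0}(A-LC_\Lambda)^j(B\Delta u+L\Delta y_\Lambda)(k-1-j),\qquad g=C_\Lambda\zeta-\Delta y_\Lambda.\tag{10}$$

These sequences are uniformly bounded, and

$$\sigma\zeta=A\zeta+B\Delta u-Lg.\tag{11}$$

All of $\Delta u,\Delta y,\zeta,g$ are annihilated by $\phi(z)=\det(zI-S)\det(zI-S')$.

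Set $N=4n+3s$. The next lemma bounds the residual $g$ from a finite window, whatever the initial state and whatever fading transients are present.

**Lemma 2.** For every solution of (9) and every fading polynomial $\psi$,

$$\|g\|_{2s}\le c\big(\|\psi(\sigma)f\|_N+\|\psi(\sigma)h_\Lambda\|_N\big).$$

*Proof.* We have $g=h_\Lambda-C_\Lambda(\xi-\zeta)$ and

$$\sigma(\xi-\zeta)=(A-LC_\Lambda)(\xi-\zeta)+f+Lh_\Lambda.$$

Let $\chi$ be the characteristic polynomial of $A-LC_\Lambda$. By the Cayley–Hamilton theorem, $\chi(\sigma)g$ is a combination of $\sigma^jf$ and $\sigma^jh_\Lambda$, $0\le j\le n$, with bounded coefficients. Hence $\|(\psi\chi)(\sigma)g\|_{2s}$ obeys the asserted bound.

On the scalar sequences annihilated by $\phi$, take the first $2s$ values as coordinates. In these coordinates $(\psi\chi)(\sigma)$ is a bounded matrix. Its determinant is the product of $\psi(z)\chi(z)$ over the roots of $\phi$, and each factor has modulus at least $(1-\varrho)^{3n}$. Cramer's rule therefore bounds its inverse uniformly. Apply this to each channel of $g$. ∎

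## III. Characterization of the Robust Security Index

### A. Robust Security Index

**Definition 2.** The *robust security index* $\alpha(\mathcal F)$ is the minimum of $\|h\|_0$ over all $\mu,\mu'$ and all solutions of (9) with $f=0$ for which $(\xi,\Delta u)$ does not tend to zero. The minimum of the empty set is $\infty$.

Taking $\mu'=\mu$ shows that $\alpha(\mathcal F)>2q$ implies $2q$-redundant detectability.

**Proposition 1.** The index equals the minimum of $\|Cv+\Xi\omega_1-\Xi'\omega_2\|_0$ over $P,P'\in\mathcal F$, $|z|\ge1$, and complex vectors satisfying

$$S\omega_1=z\omega_1,\qquad S'\omega_2=z\omega_2,\qquad (zI-A)v=B(\Gamma'\omega_2-\Gamma\omega_1),$$

with $(v,\Gamma'\omega_2-\Gamma\omega_1)\ne0$. The vectors $\omega_1,\omega_2$ may be zero.

*Proof.* Scale such a triple so that $|\omega_1|,|\omega_2|\le1$. The real or the imaginary part of $z^k(v,\omega_1,\omega_2)$ is admissible in Definition 2, and its output has no larger support.

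Conversely, take an admissible solution, and let $\Lambda$ be the set of channels on which $h$ vanishes. If $(A,C_\Lambda)$ is not detectable, the Hautus test gives a suitable $v$ with $\omega_1=\omega_2=0$.

Otherwise, for a stabilizing gain $L$,

$$\sigma\xi=(A-LC_\Lambda)\xi+B\Delta u+L\Delta y_\Lambda.$$

Expanding $w(0)$ and $w'(0)$ in eigenvectors gives $\xi(k)=\sum_z z^kv_z+o(1)$, with finitely many distinct $z$ on the unit circle. Substitution in (9) shows that each frequency component satisfies the stated equations and has zero output on $\Lambda$. At least one component is nontrivial, because $(\xi,\Delta u)\not\to0$. ∎

For a single plant with $s=0$, this is the formula of [1], [4] restricted to the modes that do not decay.

### B. Redundant Readability

The quantitative version of the index condition is named after the readability condition of Francis and Wonham [9].

**Definition 3.** The family is *$2q$-redundant readable* if there is a constant $c$ such that

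$$|\Delta u(0)|+|\Delta y_\Lambda(0)|\le c\|h_\Lambda\|_N\tag{12}$$

for all $\mu,\mu'$, all $\Lambda\in\mathcal L_{2q}$, and all solutions of (9) with $f=0$.

Suppose $\mathcal F$ is $2q$-redundant detectable. Then (12) is equivalent to the uniform bound

$$|\Delta u(0)|+|\Delta y_\Lambda(0)|\le c\|g\|_{2s}.\tag{13}$$

Indeed, Lemma 2 with $\psi=1$ turns (13) into (12). In the other direction, (11) and (6) show that the solution starting at $\xi(0)=\zeta(0)$ has $\|h_\Lambda\|_N\le c\|g\|_{2s}$.

Under the same supposition, (12) implies $\alpha(\mathcal F)>2q$. If $h_\Lambda\equiv0$, applying (12) at all times gives $\Delta u\equiv0$ and $C_\Lambda\xi\equiv0$, so $\xi\to0$.

The index alone gives a nonlinear form of (12).

**Lemma 3.** Let $\alpha(\mathcal F)>2q$. There is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ and $\omega(t)\ge t$ such that, in the setting of Lemma 2,

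$$\|\Delta u\|_H+\|\Delta y_\Lambda\|_H\le c_H\,\omega\big(\|\psi(\sigma)f\|_N+\|\psi(\sigma)h_\Lambda\|_N\big).\tag{14}$$

If $\mathcal F$ is $2q$-redundant readable, one can take $\omega(t)=t$.

*Proof.* The case $s=0$ is trivial. Otherwise, let $\omega_0(t)$ be the supremum of $|\Delta u(0)|+|\Delta y_\Lambda(0)|$ over all $\mu,\mu',\Lambda$ with $\|g\|_{2s}\le t$. This function is bounded.

We claim that $\omega_0(t)\to0$ as $t\to0$. Given instances with $\|g\|_{2s}\to0$, pass to a subsequence on which $\Lambda$ is fixed and $\mu,\mu',L$ converge. Formula (10) passes to the limit by dominated convergence. The limiting $g$ has $2s$ consecutive zeros and is annihilated by $\phi$, so it vanishes.

By (11), the limiting $\zeta$ solves (9) with $f=0$ and $h_\Lambda=0$. Since $\alpha(\mathcal F)>2q$, both $\Delta u$ and $\Delta y_\Lambda=C_\Lambda\zeta$ tend to zero. Being sums of sinusoids, they vanish identically. This proves the claim.

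Thus for each $\epsilon>0$ there is $b_\epsilon\ge0$ with $\omega_0(t)\le\epsilon+b_\epsilon t$. Put

$$\omega(t)=t+\inf_{\epsilon>0}(\epsilon+b_\epsilon t).$$

This function has the stated properties. By concavity, it is subadditive and satisfies $\omega(bt)\le b\,\omega(t)$ for $b\ge1$.

Shifting the scenarios shifts $g$. Hence, for $k<H$,

$$|\Delta u(k)|+|\Delta y_\Lambda(k)|\le\omega_0(\|\sigma^kg\|_{2s})\le c_H\,\omega(\|g\|_{2s}),$$

and Lemma 2 gives (14). In the readable case, (13) gives $\omega_0(t)\le ct$, so the same argument works with $\omega(t)=t$. ∎

### C. Limitations on All Controllers

**Proposition 2.** If a $q$-resilient regulator exists, then $\mathcal F$ is stabilizable and $\alpha(\mathcal F)>2q$. If it has linear gain, then $\mathcal F$ is also $2q$-redundant readable.

*Proof.* An uncontrollable mode that does not decay prevents $\xi\to0$, so stabilizability is necessary.

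Take any solution $(\xi,f,h)$ of (9) and any $\Lambda\in\mathcal L_{2q}$. Split $[p]\setminus\Lambda$ into disjoint sets $I,I'$ of size at most $q$. We compare two runs of the regulator.

*Run 1* has scenario $\mu'$, initial error $\xi'(0)=0$, no noise, and attack $h_{I'}$. Write the resulting input as $u=u_{\mu'}+v$. The data are

$$\bar y=C'\xi'+y_{\mu'}+h_{I'}.$$

*Run 2* has scenario $\mu$, initial error $\xi(0)$, and

$$d=f-Bv,\qquad \eta=C'\xi'-h_\Lambda,\qquad a=-h_I.$$

Under the same input $u$, its error state is $\xi$. Its data are $h+y_{\mu'}+\eta+a$, which equal those of Run 1. By causality, the regulator does apply the same input in both runs. The deviation in Run 2 is therefore $|\xi|+|\Delta u+v|$.

Suppose first that $f=0$ and $h_\Lambda=0$. Regulation in Run 1 gives $v,\xi'\to0$, so the noise in Run 2 tends to zero. Regulation in Run 2 then gives $(\xi,\Delta u)\to0$. Thus $\alpha(\mathcal F)>2q$.

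Now suppose (4) holds. Use the solution $\zeta$ of (11), for which $f=-Lg$ and $h_\Lambda=g$, and start both runs at time $-k_0$. In Run 1, $|v(j)|+|\xi'(j)|\le c\kappa\beta^{j+k_0}$. Apply (4) to Run 2 at time $0$ and let $k_0\to\infty$. This gives

$$|\zeta(0)|+|\Delta u(0)|\le c\kappa\sum_{j\ge0}\beta^j|g(-j)|.$$

By (8), the right side is at most a uniform multiple of $\|g\|_{2s}$. Since $\Delta y_\Lambda=C_\Lambda\zeta-g$, we obtain (13). ∎

**Remark 1.** The proof uses vanishing noise to disguise the transient of one plant as that of another. A regulator therefore cannot evade it by identifying the plant once and trusting the result. Noise-free regulation and regulation to a fixed nonzero tolerance are different problems, and they are not characterized here. ◇

### D. Unstructured Uncertainty and Static Security Index

The next assumption describes the standard tracking problem. It is used only where stated.

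**Assumption 3.** The outputs consist of sensors $C_0x$ and a trusted reference $r=Rw\in\mathbb R^m$. The tracking error is $e=C_ex-r$, and $C_0,C_e$ are common to the family. For every plant, the square matrix

$$\mathcal R(z)=\begin{bmatrix}zI-A&-B\\ C_e&0\end{bmatrix}$$

is invertible at every eigenvalue of every $S$ in the family. The target is the unique solution of (2) with $C_e\Pi=R$. ◇

Here $e=C_e\xi$, so $D\to0$ implies exact tracking. Define the static index

$$\alpha_0=\min\{\|C_0x\|_0:C_ex\ne0\}.$$

Static quantities of this kind are studied in [15], [16]. Call the uncertainty *unstructured* if $s\ge1$ and $\mathcal F$ contains all plants obtained from one of its members by sufficiently small changes of $E$. This holds, in particular, if $(A,B,E)$ ranges over a neighborhood of a nominal value.

**Proposition 3.** Let Assumption 3 hold.

(i) If $\mathcal F$ is $2q$-redundant detectable and $\alpha_0>2q$, then it is $2q$-redundant readable.

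(ii) If the uncertainty is unstructured, then $\alpha(\mathcal F)\le\alpha_0$.

*Proof.* (i) For $\Lambda\in\mathcal L_{2q}$ we have $\ker C_\Lambda\subset\ker C_e$. Hence $C_e=QC_\Lambda$ for a matrix $Q$ that uses only the sensor rows. Then $Qg=C_e\zeta-(r'-r)$, while the reference part of $g$ is $r-r'$. It follows that $|C_e\zeta|\le c|g|$ at all times. By (11),

$$\|\mathcal R(\sigma)(\zeta,\Delta u)\|_{2s}\le c\|g\|_{2s}.$$

On the vector sequences annihilated by $\phi$, the operator $\mathcal R(\sigma)$ is a bounded matrix. Its determinant is the product of $\det\mathcal R(z)$ over the roots of $\phi$, which is bounded away from zero by compactness. Thus $|\zeta(0)|+|\Delta u(0)|\le c\|g\|_{2s}$, and (13) follows.

(ii) Let $x_0$ attain $\alpha_0$, let $|w(0)|=1$, and put $X=\epsilon x_0w(0)^\top$ with $\epsilon>0$ small. Let $P'$ be the distinguished member, and obtain $P$ by adding $XS-AX$ to its matrix $E$. Use the same $w$ in both scenarios.

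Under the input $u_{\mu'}$, the plant $P$ has the solution $x=(\Pi'+X)w$. Its output difference $h=CXw$ satisfies $\|h\|_0\le\alpha_0$. Its error $e=C_eXw$ is a nonzero sum of sinusoids, so $\xi\not\to0$. ∎

## IV. Design of Attack-Resilient Regulator

For the construction, assume that $\mathcal F$ is stabilizable and $\alpha(\mathcal F)>2q$. Take $\omega$ from Lemma 3, and put $\Omega=\omega\circ\omega$ and $M=(m+1)N$.

The regulator works in blocks of length $T\ge M$, with time counted from the start of the current block. It holds a *plan* $u^\circ$ for the future input. The plan is a sequence of order $2n+s$, stored through its recurrence and first values. A monitor measures how far the data are from any target behavior, and a planner replaces the plan when necessary.

In the analysis, $\mu$ is the true scenario, $\Lambda_*\in\mathcal L_q$ is the set of unattacked channels, and $\delta=\|D\|_N$. For a horizon $H\ge M$, let $\nu$ bound $|d|+|\eta|$ on $[0,H)$. Let $\xi_0$ be the noise-free solution with the true initial state and the applied input, and put $y_0=C\xi_0+y_\mu$. Then

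$$\|\xi-\xi_0\|_{H'}+\|(\bar y-y_0)_{\Lambda_*}\|_{H'}\le c_{H'}\nu,\qquad H'\le H.\tag{15}$$

### A. Design of the Monitor

The plan is applied during the first $N$ steps of every block. The monitor then computes

$$\rho=\min_{\mu',\ \Lambda\in\mathcal L_q}\Big(\|u^\circ-u_{\mu'}\|_N+\|(\bar y-y_{\mu'})_\Lambda\|_N\Big)\tag{16}$$

and a minimizing set $\Lambda_\rho$. This number controls every model that explains the data, not just the true one.

**Lemma 4.** (i) $\rho\le c(\delta+\nu)$.

(ii) Let $\hat\xi$ be a noise-free solution for a scenario $\hat\mu$ under the input $u^\circ$. Suppose its output is within $\varepsilon$ of $\bar y$ on some $\hat\Lambda\in\mathcal L_q$ for $k<N$. Then

$$\|u^\circ-u_{\hat\mu}\|_H+\|\hat C_{\hat\Lambda\cap\Lambda_\rho}\hat\xi\|_H\le c_H\,\omega(\rho+\varepsilon).$$

(iii) If $u=u^\circ$ on $[0,H)$, then

$$D(k)\le c\lambda^k\delta+c_H\,\omega(\rho+\nu),\qquad k<H.\tag{17}$$

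*Proof.* (i) Choose $(\mu,\Lambda_*)$ in (16).

(ii) Let $\mu'$ minimize (16) together with $\Lambda_\rho$. For the pair $(\hat\mu,\mu')$, the sequence $\hat\xi$ solves (9) with $f=\hat B(u^\circ-u_{\mu'})$. On $\Lambda=\hat\Lambda\cap\Lambda_\rho\in\mathcal L_{2q}$ we have

$$\|f\|_N+\|h_\Lambda\|_N\le c(\rho+\varepsilon).$$

Lemma 3 with $\psi=1$ bounds $\Delta u$ and $\Delta y_\Lambda$. The identities

$$u^\circ-u_{\hat\mu}=(u^\circ-u_{\mu'})+\Delta u,\qquad \hat C\hat\xi=h+\Delta y$$

give the claim on $[0,N)$. Both sequences on the left have order at most $N$, so (6) extends it to $[0,H)$.

(iii) By (15), part (ii) applies to $(\mu,\xi_0,\Lambda_*)$ with $\varepsilon=c\nu$. Insert the result into (5), and use (15) again. ∎

### B. Design of the Planner

When called, the planner performs three operations.

*Probing.* Put $\pi=\omega(\rho)$. For $N\le k<M$, apply $u^\circ(k)$, adding a pulse of height $\pi$ to the $i$-th input at time $iN$, for $i=1,\dots,m$.

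*Fitting.* Choose a scenario $\hat\mu$, an initial state $\hat\xi(0)$, and $\hat\Lambda\in\mathcal L_q$ that minimize

$$\varepsilon=\|(\bar y-\hat y)_{\hat\Lambda}\|_M.\tag{18}$$

Here $\hat y=\hat C\hat\xi+y_{\hat\mu}$ is the noise-free model output under the applied input.

*Steering.* Put $\Lambda_1=\hat\Lambda\cap\Lambda_\rho$, and take the corresponding gains from Lemma 1. For $k\ge M$, simulate

$$
\begin{aligned}
\sigma\hat\xi&=\hat A\hat\xi+\hat Bv, & v&=\hat Ko,\\
\sigma o&=\hat Ao+\hat Bv+\hat L\hat C_{\Lambda_1}(\hat\xi-o),\qquad & o(M)&=0.
\end{aligned}\tag{19}
$$

The new plan is $u_{\hat\mu}+v$. No new measurement enters (19). Its characteristic polynomial $\psi$ is fading and annihilates $v$ and $\hat\xi$ from time $M$ on. The new plan therefore has order $2n+s$.

The fitted state may be very large in poorly observed stable directions. Nevertheless,

$$\|\sigma^Mv\|_{2n}\le c\big(\pi+\omega(\varepsilon)\big).\tag{20}$$

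To see this, apply Lemma 4(ii) to the model driven by the old plan, and add the response to the pulses. This bounds the free response $\hat C_{\Lambda_1}\hat A^j\hat\xi(M)$, $j<2n$, by the right side of (20). Since $o(M)=0$, the first $2n$ values of $v$ are bounded linear combinations of these vectors.

If the infimum in (18) is not attained, take a minimizing sequence. By (20) and compactness, there is a subsequence along which $\hat\mu$, $\psi$, and the first $2n$ values of $v$ converge. Use the limiting plan.

**Lemma 5.** If the planner is called and no later call changes the input before time $H$, then

$$D(k)\le c\lambda^k(\delta+\pi)+c_H\,\Omega(\nu),\qquad k<H.\tag{21}$$

*Proof.* The true model is a candidate in (18). If $\nu=0$, it attains the value zero. Otherwise (15) shows that a minimizer, or the tail of a minimizing sequence, has $\varepsilon\le c\nu$. On a finite horizon $D$ depends continuously on the input, so it suffices to treat one fit with $\varepsilon\le c\nu$.

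For the noise-free trajectories, continue the new plan forever. Keep the symbol $u^\circ$ for the old plan. Lemma 4(ii), (20), and (7) give

$$\|u-u^\circ\|_H\le c_H\big(\pi+\omega(\nu)\big).\tag{22}$$

*Step 1: the model predicts the common channels.* Let $\Lambda_2=\Lambda_*\cap\hat\Lambda\in\mathcal L_{2q}$ and $b=(y_0-\hat y)_{\Lambda_2}$. Then $\|b\|_M\le c\nu$, and

$$b(k)=b^\circ(k)+\sum_{j<k}G(k-1-j)\big(u(j)-u^\circ(j)\big),\qquad G(j)=(CA^jB-\hat C\hat A^j\hat B)_{\Lambda_2}.$$

The sequence $b^\circ$ is the output difference under the old plan. It has order $2(n+s)+(2n+s)=N$ and equals $b$ on $[0,N)$. Hence $\|b^\circ\|_H\le c_H\nu$.

Consider the $N-1\ge2n$ samples following the $i$-th pulse. After $b^\circ$ and the responses to earlier pulses are subtracted, they are the first values of the $i$-th column of $\pi G$. This column has order $2n$. Induction on $i$ and (6) give $\pi\|G\|_H\le c_H\nu$.

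Also $\|G\|_H\le c_H$ by compactness. Combining these bounds with (22) gives, for every horizon,

$$\|b\|_H\le c_H\,\omega(\nu).\tag{23}$$

*Step 2: the fitted target is nearly correct.* From time $M$ on, $\xi_0$ solves (9) for the pair $(\mu,\hat\mu)$ with

$$f=Bv,\qquad h_{\Lambda_2}=\hat C_{\Lambda_2}\hat\xi+b.$$

The polynomial $\psi$ annihilates every term here except $b$. Lemma 3, applied at time $M$, and (23) therefore bound $\Delta u$ and $\Delta y_{\Lambda_2}$ by $c_H\Omega(\nu)$. Consequently, for every horizon and $M\le k<H$,

$$|u-u_\mu-v|(k)+|C_{\Lambda_2}\xi_0-\hat C_{\Lambda_2}\hat\xi|(k)\le c_H\,\Omega(\nu).\tag{24}$$

*Step 3: the true state decays.* The sequence $u^\circ-u_\mu$ has order at most $N$ and is bounded by $\delta$ on $[0,N)$. Together with (20) and (24), this gives

$$|\xi_0(k)|+|u(k)-u_\mu(k)|\le c\big(\delta+\pi+\Omega(\nu)\big),\qquad k<M+2n.$$

By (24), the same bound holds for $\hat C_{\Lambda_2}\hat\xi$ on $[M,M+2n)$. Apply (7) to this sequence and to $v$, and use (24) once more. For all $k<H$,

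$$|u(k)-u_\mu(k)|+|C_{\Lambda_2}\xi_0(k)|\le c\lambda^k(\delta+\pi)+c_H\,\Omega(\nu).$$

Since $\varrho<\lambda$, inequalities (5) and (15) give (21). ∎

### C. Operation of the Regulator

Let $c_0\ge1$ dominate the constants $c$ in Lemma 4(i), (17), and (21). These do not depend on $T$. Fix $T\ge M$ so that

$$8c_0^2\lambda^T\le1.\tag{25}$$

When $\omega$ is not Lipschitz, the pulses can be much larger than the discrepancy that caused them. A threshold $\tau$ keeps their transients from triggering further pulses.

**Algorithm 1.** Start with $u^\circ=0$ and $\tau=0$. In each block:

1. Apply the plan for $N$ steps and compute $\rho$.
2. If $\rho\le\tau$, the block is *idle*. Keep the plan and replace $\tau$ by $\tau/2$.
3. If $\rho>\tau$, the block is *active*. Call the planner, follow the new plan from time $M$, and set $\tau=\pi/2$.

**Theorem 1.** Under Assumptions 1 and 2, a $q$-resilient regulator exists if and only if $\mathcal F$ is stabilizable and $\alpha(\mathcal F)>2q$. In that case Algorithm 1 is such a regulator. Moreover, if $|d|+|\eta|\le\nu$ eventually, it achieves $\limsup_kD(k)\le\gamma(\nu)$, where $\gamma$ is finite, depends only on the design, and tends to zero with $\nu$.

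*Proof.* Necessity is Proposition 2. For sufficiency it is enough to prove the last assertion.

Index the blocks by $i$, and consider only blocks after the noise bound has become valid. Constants may now depend on $T$. By Lemmas 4 and 5,

$$D(k)\le c\,\Omega(\delta_i+\nu)\quad\text{throughout block }i,\tag{26}$$

so it suffices to bound $\limsup_i\delta_i$. For an idle block, (17) and (25) give

$$\delta_{i+1}\le\tfrac18\delta_i+c\,\omega(\tau_i+\nu).\tag{27}$$

If only finitely many blocks are active, then $\tau_i\to0$ and $\limsup_i\delta_i\le c\,\omega(\nu)$.

Otherwise, let block $i$ be active and blocks $i+1,\dots,i+j-1$ idle. Then $\tau_{i+l}=2^{-l}\pi_i$ for $1\le l\le j$. We derive two bounds on $\delta_{i+j}$.

First suppose that block $i+j$ is active. Then

$$\pi_i<2^j\rho_{i+j}\le2^jc_0(\delta_{i+j}+\nu).$$

Insert this into (21) with $H=jT+N$. By (25),

$$\delta_{i+j}\le8^{-j}\delta_i+4^{-j}(\delta_{i+j}+\nu)+c_H\Omega(\nu).$$

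Hence

$$\delta_{i+j}\le\tfrac12\delta_i+c_{jT+N}\,\Omega(\nu).\tag{28}$$

The second bound holds whether or not block $i+j$ is active. Use (21) for block $i$ and then iterate (27). Since $\omega(2^{-l}\pi_i)\le2^{j-l}\omega(2^{-j}\pi_i)$, the resulting sum is geometric, and

$$\delta_{i+j}\le c\,2^{-j}(\delta_i+\pi_i)+c\,\omega(2^{-j}\pi_i)+c\,\Omega(\nu).$$

Lemma 4(i) gives $\delta_i+\pi_i\le c(\omega(\delta_i)+\omega(\nu))$. Thus, with $c_1$ independent of $j$,

$$\delta_{i+j}\le c_1\,\omega\big(2^{-j}\omega(\delta_i)\big)+c_1\Omega(\nu).\tag{29}$$

By concavity, $\omega(2^{-j}\omega(t))\le(1+t)\,\omega(2^{-j}\omega(1))$. Given $\epsilon>0$, the first term of (29) is therefore at most $\epsilon+\delta_i/2$ for all $j$ beyond some $j_\epsilon$. Use (29) for those $j$ and (28) for the finitely many others. Consecutive active blocks then satisfy

$$\delta_{\rm next}\le\tfrac12\delta_i+\epsilon+\kappa_\epsilon\Omega(\nu)$$

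for some constant $\kappa_\epsilon$. Along active blocks,

$$\limsup\delta_i\le\gamma_0(\nu):=2\inf_{\epsilon>0}\big(\epsilon+\kappa_\epsilon\Omega(\nu)\big),$$

and $\gamma_0(\nu)\to0$ as $\nu\to0$. By (29), the limit superior over all blocks is at most $c\,\Omega(\gamma_0(\nu))+c\,\Omega(\nu)$. Together with (26), this defines $\gamma$. ∎

**Theorem 2.** Under Assumptions 1 and 2, a $q$-resilient regulator with linear gain exists if and only if $\mathcal F$ is stabilizable, $2q$-redundant detectable, and $2q$-redundant readable.

*Proof.* Necessity is Proposition 2. Conversely, these conditions imply $\alpha(\mathcal F)>2q$ by Section III-B. Run Algorithm 1 with $\omega(t)=t$ and with $\tau$ held at zero.

Let $\nu_i$ be the maximum of $|d|+|\eta|$ over blocks $i$ and $i+1$. An idle block has $\rho_i=0$, and an active block has $\pi_i\le c_0(\delta_i+\nu_i)$. In both cases (17), (21), and (25) give

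$$\delta_{i+1}\le\tfrac14\delta_i+c\nu_i,\qquad D(k)\le c(\delta_i+\nu_i)\ \text{ in block }i.$$

Also $\delta_0\le c(|x(0)|+|w(0)|+\nu_0)$. Noise after time $k$ does not affect $D(k)$ and may be set to zero. Iteration yields (4) with $\beta=4^{-1/T}$. ∎

**Corollary 1 (stabilization).** Let $s=0$. One controller achieves (4) for the whole compact family under $q$ attacks if and only if each plant is stabilizable and $2q$-redundant detectable.

*Proof.* Here $\Delta u$ and $\Delta y$ vanish, so (12) is automatic. ∎

**Corollary 2 (tracking).** Let Assumption 3 hold and the uncertainty be unstructured. These statements are equivalent:

(i) a $q$-resilient regulator exists;

(ii) a $q$-resilient regulator with linear gain exists;

(iii) $\mathcal F$ is stabilizable and $2q$-redundant detectable, and $\alpha_0>2q$.

*Proof.* Propositions 2 and 3(ii) give (i) ⇒ (iii). Proposition 3(i) and Theorem 2 give (iii) ⇒ (ii), and (ii) ⇒ (i) is immediate. ∎

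**Remark 2.** Neither the plant nor the attacked set has to be identified. The fitted model may be wrong in every block, since Lemma 5 uses only its agreement with the true plant on $\Lambda_*\cap\hat\Lambda$. The proof of Theorem 1 also works from any stored plan and threshold. The regulator therefore recovers after finitely many changes of the plant, of $w$, or of the attacked set. ◇

**Remark 3.** The regulator stores finitely many real numbers, but (16) and (18) are global optimization problems, and the constants may be very large. Secure state reconstruction is NP-hard in general even for a known plant [17]. The theorems settle existence rather than efficient design. ◇

## V. Example: Three Inertia System

Consider the system of [1] with an unknown constant load $w_2$ on the last inertia:

$$
\begin{aligned}
J_1\ddot\theta_1+b_1\dot\theta_1&=u-k_1(\theta_1-\theta_2),\\
J_2\ddot\theta_2+b_2\dot\theta_2&=k_1(\theta_1-\theta_2)-k_2(\theta_2-\theta_3),\\
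J_3\ddot\theta_3+b_3\dot\theta_3&=k_2(\theta_2-\theta_3)-w_2.
\end{aligned}
$$

It is sampled with a zero-order hold, and its parameters range over any compact set of positive values. The five sensors measure $\theta_1,\theta_2,\theta_3,\theta_1-\theta_2$, and $\theta_2-\theta_3$. The angle $\theta_3$ must reach a trusted constant reference $w_1$, and $q=1$.

The only mode that does not decay is rigid rotation. It is controllable and visible to three sensors, so the family is stabilizable and $2$-redundant detectable.

In Proposition 1, only $z=1$ contributes. Equilibrium under a common input forces equal loads, and the trusted channel forces equal references. With tracking error $e$ and $t_i=w_2(1/k_i-1/k_i')$, the sensor difference is

$$h=(e+t_1+t_2,\ \ e+t_2,\ \ e,\ \ t_1,\ \ t_2).\tag{30}$$

Every set of three entries determines $e$ linearly, except $\{1,2,4\}$. Those three entries vanish exactly when $t_1=0$ and $t_2=-e$. Thus $\alpha(\mathcal F)=2$ if two plants share $k_1$ but differ in $k_2$, and $\alpha(\mathcal F)=3$ otherwise. By Theorem 1, *a resilient regulator exists exactly when $k_2$ is a function of $k_1$ on the parameter set.*

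*Linear gain is possible exactly when this function is Lipschitz.* For necessity, take $e=-t_2$ and the sensors $\{1,2,4\}$ in (12), which gives $|t_2|\le c|t_1|$.

For sufficiency, note that $[\,I-A\ \ {-B}\,]$ has full row rank throughout the family, with kernel spanned by rigid rotation. By (11) and the trusted channel, the loads and references of the two scenarios agree up to $O(|g|)$, and $\zeta$ is within $O(|g|)$ of a rigid rotation by some angle $e$. The entries of (30) in $\Lambda$ are then $O(|g|)$. The bound $|t_2|\le c|t_1|$ gives $e=O(|g|)$, and (13) follows.

In particular, an arbitrarily small independent uncertainty in $k_2$ defeats every regulator in the sense of Definition 1, although the nominal dynamic security index found in [1] is $3$. A sixth sensor measuring $\theta_1-\theta_3$ raises $\alpha_0$ from $2$ to $3$. Proposition 3(i) and Theorem 2 then give a regulator with linear gain for every compact set of positive parameters.

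## VI. Conclusion

For a compact family of stabilizable linear plants with bounded constant or sinusoidal exogenous signals, one integer decides whether the prescribed steady state can be reached under vanishing noise and attacks on a fixed set of $q$ sensors: the robust security index must exceed $2q$. A Lipschitz version of this condition decides whether exponential convergence with linear noise gain is possible. The redundancy supplied by the dynamics remains sufficient for stabilization under any compact uncertainty. For square nonresonant tracking with known sensor maps and unstructured uncertainty, the regulated variable also needs redundancy in the sensors themselves.
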